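# A short proof of the error bounds for general measures of effect size in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power calculations for Wald tests in generalized linear models (GLMs) depend on a non-centrality parameter that is rarely known when a study is planned. Cochran, Yuan, and Rathouz (2025) approximated it with two measures of effect size and proved that the relative errors vanish at a linear rate under local alternatives. We give a short proof of their main theorem. The exact parameter and its first approximation are minima of the same squared error under two different weights, so one use of the Cauchy–Schwarz inequality compares them. The argument needs no matrix perturbation and no asymptotic expansion, and it gives an explicit constant. We also prove their companion theorem without the fourth moments used in its original proof. Finally, an example shows that the main theorem does need a moment condition.

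## 1 Introduction

Planning a study requires a reliable estimate of its power. Suppose an investigator will use logistic regression to test whether several exposures predict a disease after adjusting for age. The asymptotic power of the Wald test is determined by the sample size and a single number, $f^2$. This number depends on all the regression coefficients and on the joint distribution of the covariates.

Methods for power and sample size (PSS) have dealt with this dependence in different ways. Whittemore (1981) treated logistic regression, and Self and Mauritsen (1988), Shieh (2005), and Lyles et al. (2007) treated broader classes of GLMs. All of them need a detailed model for the covariates. In linear regression, a partial $R^2$ is enough (Gatsonis and Sampson, 1989). Cochran, Yuan, and Rathouz (2025), hereafter CYR, brought this convenience to GLMs through two approximations, $f_\phi^2$ and $f_R^2$. Their Theorems 1 and 2 bound the two relative errors.

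The proof of CYR has three stages. It first uses Neumann's lemma to control how the matrix of weighted regression coefficients of predictors on adjustors changes with the weights. It then expands $f^2$ into six terms to find its order. Last, it estimates the numerator and denominator of the relative error separately. This is the only earlier proof we know. The extension to quasi-likelihood models by Yuan et al. (2026) refers back to it for formal error analysis.

A more direct route is suggested by work in other fields. The perturbation argument of Holley and Stroock (1987) compares entropies or variances under two measures by writing each as a minimum over constants (see Chafaï, 2004, Section 3.3). In randomized least squares, two quadratic forms that are close on a subspace are shown to have close minima (Sarlós, 2006; Wang, 2015, Section 4.2.2). Bounding fourth moments of linear combinations by their second moments is also a standard device in regression theory (e.g., Oliveira, 2016).

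In this paper, we combine these known ideas to replace all three stages with one inequality. We recall the measures, state both theorems with explicit constants, and clarify the role of moments. The proofs use no result from CYR.

## 2 Measures of effect size

### 2.1 Definitions

Let $Y$ be an outcome, $\mathbf X$ a vector of predictors, and $\mathbf Z$ a vector of adjustors whose first entry is $1$. Write $\mu$ and $v>0$ for the mean and variance of $Y$ given $(\mathbf X,\mathbf Z)$. In a GLM, $v$ is a function of $\mu$, and

$$
g(\mu)=\eta:=\boldsymbol\beta'\mathbf X+\boldsymbol\lambda'\mathbf Z,
$$

where $g$ and $g^{-1}$ are continuously differentiable. The weight and the linearized outcome are

$$
w:=\frac1v\left(\frac{\partial\mu}{\partial\eta}\right)^2>0,
\qquad
Y_l:=\eta+\frac{\partial\eta}{\partial\mu}(Y-\mu).
$$

Let $\eta_z$ be the combination $\mathbf a'\mathbf Z$ that minimizes $\mathbb E[w(Y_l-\mathbf a'\mathbf Z)^2]$, and put

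$$
D:=\eta-\eta_z,\qquad \mu_z:=g^{-1}(\eta_z).
$$

The two measures of CYR are

$$
\phi_{x|z}:=2\,\mathrm{sd}(D),
\qquad
R^2_{x|z}:=1-\frac{\mathbb E[(Y-\mu)^2/v]}{\mathbb E[(Y-\mu_z)^2/v]}.
$$

As in CYR, these definitions presuppose that the Fisher information is finite and, for the second measure, that $\mu_z$ is defined.

### 2.2 Connection to power and sample size

With $n$ observations, the Wald test of $\boldsymbol\beta=0$ has non-centrality parameter $nf^2$, where

$$
f^2:=\boldsymbol\beta'\left(\mathbb E[w\mathbf X\mathbf X']-\mathbb E[w\mathbf X\mathbf Z']\,\mathbb E[w\mathbf Z\mathbf Z']^{-1}\,\mathbb E[w\mathbf Z\mathbf X']\right)\boldsymbol\beta .
$$

Let $w_*>0$ be the value of $w$ at $\eta=g(\mathbb E[Y])$. The two approximations and their relative errors are

$$
f_\phi^2:=\frac{w_*\phi_{x|z}^2}{4}=w_*\mathrm{var}(D),
\qquad
f_R^2:=\frac{R^2_{x|z}}{1-R^2_{x|z}},
$$

$$
\mathrm{re}_\phi:=\frac{f^2-f_\phi^2}{f_\phi^2},
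\qquad
\mathrm{re}_R:=\frac{f^2-f_R^2}{f_R^2}.
$$

The definitions give three identities, which also appear in CYR and which we derive in Supplementary Text A:

$$
\mathbb E[wD]=0,\qquad f^2=\mathbb E[wD^2],\qquad f_R^2=\mathbb E[(\mu-\mu_z)^2/v]. \tag{1}
$$

## 3 Approximation error

### 3.1 Motivation and intuition

The first two identities in (1) show that

$$
f^2=\min_{m\in\mathbb R}\mathbb E[w(D-m)^2],
\qquad\text{while}\qquad
f_\phi^2=\min_{m\in\mathbb R}\mathbb E[w_*(D-m)^2].
$$

If two objectives agree within a factor $1\pm\varepsilon$, so do their minima. The residual $D$ depends on $w$ in a complicated way, but every $D-m$ lies in the fixed, finite-dimensional space

$$
\mathcal V:=\{\mathbf b'\mathbf X+\mathbf a'\mathbf Z:\ \mathbf a,\mathbf b\text{ constant vectors}\}.
$$

We compare the two weights on all of $\mathcal V$ at once. We then need to know neither where $D$ lies in $\mathcal V$ nor how large it is.

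### 3.2 Bounds under local alternatives

We use the regime of CYR. Fix the distribution of $(\mathbf X,\mathbf Z)$, a mean $\mu_*$, and vectors $\boldsymbol\beta_*$ and $\boldsymbol\kappa_*$. For some $\delta_*>0$, a *local alternative* is a choice

$$
\boldsymbol\beta=\delta_\beta\boldsymbol\beta_*,\qquad
\boldsymbol\lambda=[\,\iota\ \ \delta_\kappa\boldsymbol\kappa_*'\,]',\qquad
0<\delta_\beta<\delta_*,\quad 0\le\delta_\kappa<\delta_*,
$$

with an intercept $\iota$ for which $\mathbb E[Y]=\mu_*$. Thus $w_*$ is the same at every local alternative. We exclude $\delta_\beta=0$, where both relative errors are $0/0$.

Assumption S1 of CYR asks that $(\iota,\delta_\kappa,\delta_\beta)\mapsto(\mathbb E[\mu],\delta_\kappa,\delta_\beta)$ be continuously differentiable near $(g(\mu_*),0,0)$, with invertible derivative at that point. It serves only to supply $\iota$ for small $\delta_\kappa,\delta_\beta$, through the inverse function theorem. Our bounds hold whenever $\iota$ exists, so we do not list it.

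Write $\|U\|_r=\mathbb E[|U|^r]^{1/r}$ for a random variable, and $|\mathbf u|$ for the Euclidean length of a vector. The main theorem uses three assumptions.

**Assumption 1.** There is a constant $M$ such that $\mathbb E[(w-w_*)^2]\le M(\delta_\kappa+\delta_\beta)^2$ at every local alternative.

**Assumption 2.** No nontrivial linear combination of the entries of $\mathbf T:=[\,\boldsymbol\beta_*'\mathbf X\ \ \mathbf Z'\,]'$ is almost surely zero.

**Assumption 3.** The entries of $\mathbf X$ and $\mathbf Z$ have finite fourth moments.

Assumptions 1 and 3 are Assumptions 1 and S2 of CYR; we return to the latter in Section 3.3. Assumption 2 follows from their Assumption S3, which says that $\mathbb E[\mathbf Z\mathbf Z']$ is invertible and that the least squares residual of $\boldsymbol\beta_*'\mathbf X$ on $\mathbf Z$ has positive mean square.

Identify random variables that agree almost surely. Under Assumption 3, $\|\cdot\|_2$ and $\|\cdot\|_4$ are both norms on the finite-dimensional space $\mathcal V$, so

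$$
C:=\sup_{U\in\mathcal V,\ U\ne0}\frac{\|U\|_4^2}{\|U\|_2^2}<\infty .
$$

This constant depends only on the distribution of $(\mathbf X,\mathbf Z)$. We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3, every local alternative satisfies*

$$
|\mathrm{re}_\phi|\le\frac{C}{w_*}\|w-w_*\|_2\le\frac{C}{w_*}\sqrt M\,(\delta_\kappa+\delta_\beta).
$$

*In particular, $|\mathrm{re}_\phi|=\mathcal O\big(\sqrt M\{\delta_\kappa+\delta_\beta\}\big)$.*

The last statement is Theorem 1 of CYR. The explicit bound adds that the first inequality needs no smallness of the coefficients, and that its constant need not grow with the number of covariates. For example, if the nonconstant covariates are jointly normal, then $\mathbb E[U^4]\le3\,\mathbb E[U^2]^2$ on $\mathcal V$, so $C\le\sqrt3$. A constant weight gives $\mathrm{re}_\phi=0$, which is their Corollary 1.

The second approximation calls for a condition on the link, which is Assumption 2 of CYR.

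**Assumption 4.** There is a constant $K$ such that $\mathbb E[\mathrm{Rem}_\mu^2/v]\le K\delta_\beta^4$ at every local alternative, where

$$
\mathrm{Rem}_\mu:=\mu_z-\mu+\frac{\partial\mu}{\partial\eta}D .
$$

Since $\mathbf T$ has an entry equal to $1$, we have $|\mathbf T|\ge1$. The matrix $w_*\mathbb E[\mathbf T\mathbf T'/|\mathbf T|^2]$ is finite for any covariate distribution, and Assumption 2 makes it positive definite. Let $c^2$ be its smallest eigenvalue, with $c>0$.

**Theorem 2.** *Under Assumptions 1, 2, and 4,*

$$
|\mathrm{re}_R|\le\frac{12}{c}\sqrt K\,\delta_\beta
$$

*at every local alternative with $\sqrt M(\delta_\kappa+\delta_\beta)\le3c^2/4$ and $\sqrt K\delta_\beta\le c/4$. In particular, $|\mathrm{re}_R|=\mathcal O(\sqrt K\delta_\beta)$.*

The last statement is Theorem 2 of CYR, now obtained without fourth moments. An identity link allows $K=0$, which gives their Corollary 2.

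### 3.3 The role of moments

CYR impose finite fourth moments in their supplement and use them in both proofs. The printed statement of their Theorem 1, however, lists only their Assumptions 1, S1, and S3. The next example shows that the theorem must be read with the moment assumption included.

**Proposition 1.** *There is a logistic regression with $\mathbb E[|\mathbf X|^2]<\infty$ that satisfies Assumptions 1, S1, and S3 of CYR, but has*

$$
|\mathrm{re}_\phi|\ge\tanh^2(1/2)\sqrt{\delta_\beta}\qquad\text{for all }0<\delta_\beta\le1 .
$$

Taking $\delta_\kappa=0$, we see that the linear rate can fail if Assumption 3 is deleted. All three results are proved in Supplementary Text B.

## 4 Conclusion

The error bound for $f_\phi^2$ follows from comparing two weighted least squares problems. Because the comparison is multiplicative, it bounds the relative error directly. The bound for $f_R^2$ follows from the triangle inequality and a lower bound on $f$. Both arguments use only the conditional mean and variance of $Y$, so they also cover the quasi-likelihood setting of Yuan et al. (2026).

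The bounds have limits. The constants $C$ and $c$ guard against the worst direction in the covariate space and may be conservative for a given study. Proposition 1 shows that two moments are too few for Theorem 1, but it does not show that four are needed for any particular link.

---

# Supplementary Text

## A Detailed derivations

We verify (1). Given $(\mathbf X,\mathbf Z)$, the variable $Y_l$ has mean $\eta$ and variance $1/w$. Hence

$$
\mathbb E[w(Y_l-\mathbf a'\mathbf Z)^2]=1+\mathbb E[w(\eta-\mathbf a'\mathbf Z)^2].
$$

The matrix $\mathbb E[w\mathbf Z\mathbf Z']$ is positive definite, by $w>0$ and Assumption 2. The minimizer is therefore unique and is given by the normal equations $\mathbb E[wD\mathbf Z]=0$. The first of these equations is $\mathbb E[wD]=0$.

Solving the normal equations gives

$$
D=\boldsymbol\beta'\left(\mathbf X-\mathbb E[w\mathbf X\mathbf Z']\,\mathbb E[w\mathbf Z\mathbf Z']^{-1}\mathbf Z\right).
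$$

As $D-\boldsymbol\beta'\mathbf X$ is a linear combination of the entries of $\mathbf Z$, they also give $\mathbb E[wD^2]=\mathbb E[wD\mathbf X']\boldsymbol\beta=f^2$.

Finally, conditioning on $(\mathbf X,\mathbf Z)$ gives

$$
\mathbb E[(Y-\mu)^2/v]=1,\qquad \mathbb E[(Y-\mu_z)^2/v]=1+\mathbb E[(\mu-\mu_z)^2/v].
$$

Substituting these into $f_R^2=R^2_{x|z}/(1-R^2_{x|z})$ yields the third identity.

## B Proofs of theorems

**Proof of Theorem 1.** Put $\varepsilon:=C\|w-w_*\|_2/w_*$. For every $U\in\mathcal V$, the Cauchy–Schwarz inequality gives

$$
\left|\mathbb E[wU^2]-w_*\mathbb E[U^2]\right|\le\|w-w_*\|_2\,\|U\|_4^2\le\varepsilon\,w_*\mathbb E[U^2]. \tag{S1}
$$

First take $U=D-\mathbb E[D]$, which lies in $\mathcal V$ because $\mathbf Z$ contains the constant $1$. Since $\mathbb E[wD]=0$,

$$
f^2\le f^2+\mathbb E[w]\,\mathbb E[D]^2=\mathbb E[wU^2]\le(1+\varepsilon)\,w_*\mathrm{var}(D)=(1+\varepsilon)f_\phi^2 .
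$$

Next take $U=D$. If $\varepsilon\le1$, then

$$
f^2=\mathbb E[wD^2]\ge(1-\varepsilon)\,w_*\mathbb E[D^2]\ge(1-\varepsilon)f_\phi^2 .
$$

If $\varepsilon>1$, then $f^2\ge(1-\varepsilon)f_\phi^2$ holds trivially.

By Assumption 2 and $\delta_\beta>0$, the variable $D$ is not constant, so $f_\phi^2>0$. Dividing by $f_\phi^2$ gives $|\mathrm{re}_\phi|\le\varepsilon$. Assumption 1 gives the second inequality of the theorem. $\square$

**Proof of Theorem 2.** Let $f$ and $f_R$ be the nonnegative square roots of $f^2$ and $f_R^2$. By the definition of the remainder,

$$
\frac{\mu-\mu_z}{\sqrt v}=\frac{\partial\mu}{\partial\eta}\frac{D}{\sqrt v}-\frac{\mathrm{Rem}_\mu}{\sqrt v}.
$$

By (1), the left side has $L^2$ norm $f_R$ and the first term on the right has $L^2$ norm $f$. The triangle inequality and Assumption 4 give

$$
|f_R-f|\le\sqrt K\,\delta_\beta^2. \tag{S2}
$$

To bound $f$ from below, write $D=\delta_\beta\mathbf u'\mathbf T$, where the nonrandom vector $\mathbf u$ has first entry $1$. Let

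$$
S:=\frac{\mathbf u'\mathbf T}{|\mathbf u|\,|\mathbf T|}.
$$

Then $S^2\le1$, and $w_*\mathbb E[S^2]\ge c^2$ by the definition of $c$. Also $D^2\ge\delta_\beta^2S^2$, because $|\mathbf u|\ge1$ and $|\mathbf T|\ge1$. With Assumption 1, we obtain

$$
\frac{f^2}{\delta_\beta^2}\ge\mathbb E[wS^2]\ge c^2-\mathbb E|w-w_*|\ge c^2-\sqrt M(\delta_\kappa+\delta_\beta)\ge\frac{c^2}{4}.
$$

By (S2), the ratio $r:=f_R/f$ therefore satisfies $|r-1|\le2\sqrt K\delta_\beta/c\le1/2$. It follows that

$$
|\mathrm{re}_R|=|r^{-2}-1|=|r-1|\,(r^{-1}+r^{-2})\le6\,|r-1|\le\frac{12}{c}\sqrt K\,\delta_\beta. \qquad\square
$$

**Proof of Proposition 1.** Take $\mathbf Z=1$, $\beta_*=1$, and $\mu_*=1/2$. Let the scalar predictor $X$ have density $\tfrac54|x|^{-7/2}$ on $|x|\ge1$. Then

$$
\mathbb E\big[X^2\,\mathbf 1\{|X|\ge t\}\big]=5t^{-1/2}\quad(t\ge1),\qquad \mathbb E[X^2]=5 .
$$

The mean $\mathbb E[\mu]$ is strictly increasing in $\iota$, so symmetry forces $\iota=0$. Thus $\eta=\delta_\beta X$, $w_*=1/4$, and

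$$
0\le w_*-w=\tfrac14\tanh^2(\delta_\beta X/2)\le\delta_\beta|X|/8 .
$$

We now check the assumptions of CYR. The last display gives Assumption 1 with $M=5/64$. Assumption S3 holds because $\mathrm{var}(X)=5>0$. The map in Assumption S1 is continuously differentiable by dominated convergence, since the logistic function has a bounded continuous derivative and $\mathbb E|X|<\infty$. Its derivative at the origin is triangular with diagonal $(1/4,1,1)$, and so is invertible.

Because $w$ is even in $X$, we have $\eta_z=\mathbb E[w\eta]/\mathbb E[w]=0$. Hence $f^2=\delta_\beta^2\,\mathbb E[wX^2]$ and $f_\phi^2=\delta_\beta^2\,w_*\mathbb E[X^2]$. Restricting to the event $|X|\ge1/\delta_\beta$ gives

$$
|\mathrm{re}_\phi|=\tfrac15\,\mathbb E\big[X^2\tanh^2(\delta_\beta X/2)\big]\ge\tanh^2(1/2)\sqrt{\delta_\beta}. \qquad\square
$$
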